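\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\BR}{\mathrm{BR}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Optimal Time to Pure Nash Equilibrium\\ for Uncoupled Dynamics in Typical Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how quickly uncoupled dynamics can lead to a pure Nash equilibrium in a typical game. Draw a game uniformly from the generic $n$-player $k$-action games that have a pure Nash equilibrium. As $k^n\to\infty$, whether through many players or many actions, the least number of periods after which an uncoupled dynamic with unrestricted recall can be at such an equilibrium with probability tending to one is
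\[
(1+o(1))\,\frac{k^n}{n-1}\cdot\frac{\log k-\log(k-1)}{\log k}.
\]
For two actions this is $(1+o(1))2^n/n$. Within a vanishing fraction of this time, every uncoupled dynamic has vanishing probability of even visiting a pure Nash equilibrium. Thus the convergence that Johnston, Savery, Scott, and Tarbush established for typical many-player games is necessarily exponentially slow, whichever uncoupled dynamic is used. Our proofs build on ideas from information complexity.
\end{abstract}

\section{Introduction}

Two obstacles face players who try to reach a pure Nash equilibrium while knowing only their own preferences. The first is that they may never get there: no uncoupled dynamic that is `simple', in the sense of being stationary and recalling only the last period, converges in every game that has such an equilibrium \citep{hart2006}. The second is that getting there can take exponentially long, however much the players remember \citep{hart2010}.

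\citet*{johnston2023} showed that the first obstacle is rarely met. Consider the generic games that have a pure Nash equilibrium, with many players relative to the number of actions. All but an exponentially small fraction of them are \emph{connected}, meaning that best-response paths lead from each non-equilibrium profile to each equilibrium. Consequently a simple dynamic converges in almost all of them. The same authors have since treated games with many actions \citep{johnston2026}. The earlier paper names the speed of convergence as a question that its approach leaves aside, and expects the particular dynamic it uses to be exponentially slow.

This raises the question of how far their result can be improved by choosing another dynamic. If we judge a dynamic only on games that have an equilibrium, and forgive it a small fraction of those, how fast can it be? We answer this up to a factor $1+o(1)$ for all large games in which the players have equally many actions. With $n$ players and $k$ actions each, the answer is
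\begin{equation}\label{eq:Tstar}
T^*=T^*(n,k):=\frac{k^n}{n-1}\cdot\frac{\log k-\log(k-1)}{\log k}.
\end{equation}
Our findings are summarised in points (i)--(iii). In each, the game is drawn uniformly from the generic games that have a pure Nash equilibrium, $\eps>0$ is fixed, and $k^n$ is large.

\begin{enumerate}[label=(\roman*)]
\item Our central result is a lower bound (Theorem~\ref{thm:main}(a)).
\begin{quote}
\emph{Under every uncoupled dynamic, the probability that play is at a pure Nash equilibrium after $(1-\eps)T^*$ periods is bounded away from one.}
\end{quote}
We place no limit on the players' memory or computing power.

\item The bound is attained (Theorem~\ref{thm:main}(b)).
\begin{quote}
\emph{There is an uncoupled dynamic that, with probability tending to one, has settled at a pure Nash equilibrium after $(1+\eps)T^*$ periods.}
\end{quote}
This dynamic is not simple. The players use their actions as messages and remember what has been sent.

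\item Asking for less saves proportionally little. The probability of visiting a pure Nash equilibrium within $T\geq1$ periods is at most a constant times $T/T^*$. A version of this bound holds for all games, including small ones and those with unequal action sets (Theorem~\ref{thm:linear}).
\end{enumerate}

\paragraph*{Roadmap.} Section~\ref{sec:games} gives the definitions. Section~\ref{sec:results} states our results, compares them with earlier work, and explains the ideas behind them. Section~\ref{sec:implications} draws consequences for adaptive dynamics, and Section~\ref{sec:discussion} lists open questions. The proofs of the main results are in Appendices~\ref{app:prelim}--\ref{app:upper}.

\section{Games and dynamics}\label{sec:games}

We work in the model of \citet{johnston2023}. Logarithms are natural, and $[n]=\{1,\dots,n\}$. Fix $n\geq2$ and $\mbf{k}=(k_1,\dots,k_n)\in\{2,3,\dots\}^n$. Let $A=\prod_i[k_i]$ be the set of \emph{action profiles}, and put
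\[
N=|A|,\qquad K=\max_i k_i.
\]
A \emph{line in direction $i$} is a set of $k_i$ profiles that agree outside coordinate $i$. A \emph{game} assigns to each player $i$ a total preorder $\succsim_i$ on $A$. It is \emph{generic} if no player $i$ is indifferent between two distinct profiles on a line in direction $i$. Each such line then has a unique \emph{winner}, the profile on it that $i$ ranks highest. Let $\BR_i$ be the set of winners in direction $i$, that is, the set of profiles at which $i$ is best-responding. The \emph{pure Nash equilibria} are the elements of $\bigcap_i\BR_i$; we often just call them equilibria.

Let $\cG(n,\mbf k)$ be the finite set of generic games and $\cG^+(n,\mbf k)$ the set of those with a pure Nash equilibrium. When every $k_i$ equals $k$ we write $k$ in place of $\mbf k$.

\begin{definition}
An \emph{uncoupled dynamic} specifies, for each player $i$ and period $t\geq1$, a distribution on $[k_i]$ as a function of $\succsim_i$ and the history $a^0,\dots,a^{t-1}$. In period $t$ the players draw their actions independently from these distributions, producing the profile $a^t$. The dynamic is \emph{deterministic} if all the distributions are point masses, and \emph{simple} if they depend only on $\succsim_i$ and $a^{t-1}$.
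\end{definition}

The initial profile $a^0$ is arbitrary, but is fixed before the game is drawn.

\begin{definition}
Play has \emph{settled by period $T$} if there is a pure Nash equilibrium $a^*$ with $a^t=a^*$ for all $t\geq \lfloor T\rfloor$. The \emph{hitting time} $\tau$ is the first $t\geq0$ for which $a^t$ is a pure Nash equilibrium.
\end{definition}

We write $\Prb$ for probability when the game is drawn uniformly from $\cG(n,\mbf k)$ and then played according to a given dynamic, and $\Prb^+$ when it is drawn uniformly from $\cG^+(n,\mbf k)$ instead.

\section{Main results}\label{sec:results}

Our main result identifies $T^*$ as the optimal time to equilibrium.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there exist $\delta>0$ and $N_0$ such that the following hold for all integers $n,k\geq2$ with $N=k^n\geq N_0$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every uncoupled dynamic on $\cG(n,k)$, every initial profile, and every integer $0\leq T\leq(1-\eps)T^*$,
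\[
\Prb^+(a^T\text{\textnormal{ is a pure Nash equilibrium}})\leq1-\delta.
\]
\item There is a deterministic uncoupled dynamic under which, from every initial profile, play eventually settles in every game in $\cG^+(n,k)$, and has settled by period $(1+\eps)T^*$ in all but a fraction $N^{-1/20}$ of these games.
\end{enumerate}
\end{theorem}

No relationship between $n$ and $k$ is assumed. For $k=2$ we have $T^*=2^n/(n-1)$. For fixed $n$ and growing $k$ we have $T^*\sim k^{n-1}/((n-1)\log k)$, so two players need about $k/\log k$ periods.

Our next result concerns shorter horizons. It counts even a passing visit to an equilibrium as a success, and it holds for all action sets.

\begin{theorem}\label{thm:linear}
For all $n\geq2$ and $\mbf k\in\{2,3,\dots\}^n$, every uncoupled dynamic on $\cG(n,\mbf k)$, every initial profile, and every integer $T\geq1$,
\[
\Prb^+(\tau\leq T)\leq\frac{56\,KT\log N}{N}.
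\]
\end{theorem}

When all players have $k$ actions, the right-hand side is at most $168\,T/T^*$. The following proposition shows that this is tight up to a constant factor for $2N^{-1/20}\cdot 2T^*\leq T\leq T^*$ and large $N$. It also shows that $1-\delta$ cannot be replaced by $o(1)$ in Theorem~\ref{thm:main}(a).

\begin{proposition}\label{prop:upper}
For every $\eps\in(0,1)$ there exists $N_0$ such that the following holds for all integers $n,k\geq2$ with $N=k^n\geq N_0$ and all $\lambda\in[N^{-1/20},1]$. There is a deterministic uncoupled dynamic under which, from every initial profile, play eventually settles in every game in $\cG^+(n,k)$, and has settled by period $(1+\eps)\lambda T^*$ in at least a fraction $\lambda-N^{-1/20}$ of these games.
\end{proposition}

Theorem~\ref{thm:main}(b) is the case $\lambda=1$.

\subsection{Relationship to \texorpdfstring{\citet{hart2010}}{Hart and Mansour (2010)}}

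The closest earlier work is that of \citet{hart2010}. Following \citet{conitzer2004}, they view an uncoupled dynamic as a communication protocol, as we do. For two-action games they show that a pure Nash equilibrium procedure needs $\Omega(2^n)$ bits, and hence $\Omega(2^n/n)$ periods. They prove this in the worst case, and also in expectation in a Bayesian setting with randomly drawn best responses.

Our results go beyond theirs in three ways. First, their procedures must be correct in every game, which includes reporting that there is no equilibrium when there is none. We consider only games that have an equilibrium, and we allow the dynamic to fail on some of them, or in Theorem~\ref{thm:linear} on nearly all of them. This is the kind of allowance that lets \citet{johnston2023} escape the impossibility theorem of \citet{hart2006}. Second, we treat any number of actions. Third, we find the leading constant and a dynamic that attains it.

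Other communication lower bounds for equilibria, such as those of \citet{babichenko2017} and \citet*{babichenko2019}, concern specially constructed games. Work on dynamics in uniformly random games has mostly examined particular best-response rules \citep{amiet2021,heinrich2023}.

\subsection{Proof approach and intuition for the main results}

Imagine an observer who knows the dynamic and watches the play, but does not know the game. Each period tells the observer at most $\log N=n\log k$ nats. We ask how many nats must be spent on a typical profile. Dividing the information among coordinates in this way is the method of \citet*{baryossef2004}.

\paragraph{Intuition for Theorem~\ref{thm:linear}} If play is to find an equilibrium at a given profile, it must look noticeably different when that profile is an equilibrium. We show that this costs order $1/K$ nats, however the cost is shared among the players. The inequality responsible, Lemma~\ref{lem:one}(b), is a version of one due to \citet{jayram2009}; we give a short martingale proof. There are $N$ profiles, so order $N/(K\log N)$ periods are needed.

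\paragraph{Intuition for Theorem~\ref{thm:main}(b)} The players keep a common list of candidates, and each repeatedly strikes out a small random share of the candidates at which they are not best-responding. Such an announcement initially has probability $1-1/k$, so with good coding it costs $\log k-\log(k-1)$ nats per profile. Later announcements cost more, since surviving candidates are more likely to be best responses, and this raises the total by a factor of about $n/(n-1)$. Multiplying by $k^n$ and dividing by $n\log k$ gives $T^*$.

Gradual elimination is the idea of the `buzzers' protocol of \citet*{braverman2013}, which \citet*{filmus2017} extended to several players for a class of distributions different from ours. We encode the announcements with shared random sets, in the manner of \citet{hastad2007}. For $n=2$, our total of $2k$ nats agrees with the constant that \citet{braverman2013} found for deciding whether two arbitrary $k$-element sets are disjoint.

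\paragraph{Intuition for Theorem~\ref{thm:main}(a)} Run the dynamic on a game that need not have an equilibrium. If it almost always finds one when there is one, then on the event that it finds nothing the observer must have nearly ruled out almost every profile. With many players, one might hope to rule out a profile cheaply by collecting a little evidence from each of them. We show that this rarely happens: usually some one player must have all but revealed that they are not best-responding. That gives the cost $\log k-\log(k-1)$.

With boundedly many players we must also recover the factor $n/(n-1)$. We use a potential that is convex in each player's coordinate separately, following the method of \citet{ma2010}. The difficulty is that a dynamic may stop at the first equilibrium it finds, so we need the potential argument conditional on finding nothing, and this conditioning destroys the martingale property on which the argument rests.\footnote{Conditioning on an event of constant probability poses a similar problem in proofs of strong converses; see \citet{tyagi2020}.} We bound the resulting error by $O(1/\sqrt{\log k})$. To do so, we let the observer's belief about each line also depend on the winners of all earlier lines in the same direction, which makes the errors on different lines orthogonal.

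\section{Implications for adaptive dynamics in games}\label{sec:implications}

Theorem~\ref{thm:linear} averages over games, but it also gives a statement about almost every individual game. The range of parameters below contains the range $K=O(\sqrt{n/\log n})$ studied by \citet{johnston2023}.

\begin{corollary}\label{cor:slow}
For every $\eps\in(0,1)$ there exists $n_0$ such that the following holds whenever $n\geq n_0$ and $K\leq n$. Fix an uncoupled dynamic and an initial profile. In all but a fraction $N^{-\eps/3}$ of the games in $\cG^+(n,\mbf k)$, the probability that $\tau\leq N^{1-\eps}$ is at most $N^{-\eps/3}$.
\end{corollary}
\begin{proof}
Since $K\leq n\leq\log_2N$, Theorem~\ref{thm:linear} gives $\Prb^+(\tau\leq N^{1-\eps})\leq N^{-2\eps/3}$ for large $n$. Now apply Markov's inequality to the probability of this event given the game.
\end{proof}

In their range, therefore, almost every game with an equilibrium has two properties at once. It is connected, so the best-response dynamic with inertia converges almost surely. Yet that dynamic, or any other uncoupled dynamic fixed in advance, is unlikely to meet an equilibrium in fewer than $N^{1-\eps}$ periods. Trying every profile in turn takes $N$.

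Our lower bounds use only two features of the model: the players' private information is independent, and the winners of the lines are independent and uniform. They therefore also hold when payoffs are drawn independently from a common atomless distribution and each player knows their own payoff function. This covers regret-based and payoff-based dynamics. Since the bounds are uniform over dynamics, they continue to hold if the players share a random signal that is independent of the game.

\section{Discussion}\label{sec:discussion}

Passing from worst-case games to typical ones removes the obstacle found by \citet{hart2006}, but not the one found by \citet{hart2010}. Three questions remain.

First, our optimal dynamic is a benchmark rather than a model of behaviour. Our lower bounds apply to simple dynamics, but we do not know how close to $T^*$ a simple dynamic can come. Second, for fixed $\lambda<1$ we have shown that the best probability of being at an equilibrium after $\lambda T^*$ periods is of order $\lambda$ and bounded away from one, but we have not found its limit. Third, we have determined the leading constant only for equal action sets. With unequal ones the players transmit at different rates, and the best division of labour among them is unclear.

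\appendix

\section{Preliminaries on random games}\label{app:prelim}

In the appendices, $G$ is uniform on $\cG(n,\mbf k)$ and $\E$ is expectation under $\Prb$. Genericity constrains each player separately, so $\succsim_1,\dots,\succsim_n$ are independent. Permuting the profiles within a line in direction $i$ preserves the law of $\succsim_i$, so the winners of all lines are independent and uniform. Let $X_i(a)$ be the indicator of $a\in\BR_i$, and let $Z$ be the number of equilibria.

\begin{lemma}\label{lem:variance}
Let $g_1,\dots,g_n\colon\{0,1\}\to[0,1]$. Suppose that, given $G$, a random set $Y$ contains each profile $a$ independently with probability $\prod_ig_i(X_i(a))$. Then $\operatorname{Var}|Y|\leq\E|Y|$.
\end{lemma}
\begin{proof}
Let $a\neq a'$. The indicators $X_i(a)$ and $X_i(a')$ are either independent or never both equal to one. Hence
\[
\operatorname{Cov}\big(g_i(X_i(a)),g_i(X_i(a'))\big)=(g_i(1)-g_i(0))^2\operatorname{Cov}(X_i(a),X_i(a'))\leq0.
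\]
Different directions are independent, so $\Prb(a,a'\in Y)\leq\Prb(a\in Y)\Prb(a'\in Y)$. Summing over pairs gives the result.
\end{proof}

The limiting distribution of $Z$ is known to be Poisson \citep[see][]{rinott2000}. We need only the following estimates.

\begin{lemma}\label{lem:Z}
We have $\E Z=1$, $\E Z^2\leq2$, and $\Prb(Z\geq1)\geq1/2$. If all players have $k$ actions and $N$ is sufficiently large, then $\Prb(Z=0)\geq1/4$.
\end{lemma}
\begin{proof}
Any $j$ distinct profiles are all equilibria with probability $N^{-j}$ if no two share a line, and with probability zero otherwise. So $\E Z=1$. Lemma~\ref{lem:variance} gives $\E Z^2\leq2$, and then $\Prb(Z\geq1)\geq(\E Z)^2/\E Z^2\geq1/2$. With equal action sets, the Bonferroni inequalities give
\[
\Prb(Z=0)\geq1-\E Z+\E\binom Z2-\E\binom Z3\geq\frac{N-1-n(k-1)}{2N}-\frac16.
\]
This tends to $1/3$ as $N\to\infty$, because $n\leq\log_2N$ and $k\leq\sqrt N$.
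\end{proof}

\section{The observer's beliefs and the proof of Theorem~\ref{thm:linear}}\label{app:beliefs}

Fix an uncoupled dynamic, an initial profile, and a horizon $T\geq1$. Let $m=nT$, and reveal the $m$ actions $a^1_1,\dots,a^1_n,a^2_1,\dots,a^T_n$ one at a time in this order. Let $H^s$ be the list of the first $s$ of them, and let $H=H^m$. For each possible value $h$ of $H^s$,
\[
\Prb(H^s=h\mid G)=\prod_{i=1}^nf_{i,h}(\succsim_i),
\]
where $f_{i,h}\in[0,1]$ is the product of the probabilities that player $i$'s rule assigns to $i$'s own entries of $h$. Consequently:
\begin{equation}\label{eq:product}
\parbox{0.82\textwidth}{given $H^s=h$, the preferences are independent, and $\succsim_i$ has density $f_{i,h}/\E f_{i,h}$ with respect to its unconditional law.}
\end{equation}

Fix an ordering of the lines in each direction. Let $W_i(a)$ be the list of winners of the lines in direction $i$ that strictly precede the one through $a$. Define
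\[
r_i^s(a)=k_i\,\Prb\big(X_i(a)=1\mid H^s,W_i(a)\big),\qquad r_i(a)=r_i^m(a),\qquad R(a)=\prod_{i=1}^nr_i(a),
\]
and let $\cF^s(a)$ be the $\sigma$-algebra generated by $H^s,W_1(a),\dots,W_n(a)$. The following properties are immediate from \eqref{eq:product} and the definitions.
\begin{enumerate}[label=(P\arabic*)]
\item The value of $r_i^s(a)$ is unchanged if we also condition on any information about the preferences of players other than $i$. In particular, $(r_i^s(a))_s$ is a non-negative martingale with respect to $(\cF^s(a))_s$. It starts at $1$.
\item We have $r_i^s(a)=r_i^{s-1}(a)$ unless the $s$th action belongs to player $i$.
\item We have $R(a)=N\,\Prb(a\text{ is an equilibrium}\mid\cF^m(a))$. In particular, $\E R(a)=1$.
\item For every line $\ell$ in direction $i$, we have $\sum_{a\in\ell}r_i^s(a)=k_i$.
\end{enumerate}
We measure the information spent on the profile $a$ by
\[
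\Phi(a)=\sum_{i=1}^n\phi(r_i(a)),\qquad\text{where }\phi(x)=x\log x-x+1\text{ and }\phi(0)=1.
\]
The function $\phi$ is continuous and non-negative, and it decreases on $[0,1]$.

\begin{lemma}\label{lem:budget}
If $E$ is an event of positive probability that is determined by $H$, then
\[
\sum_{a\in A}\E[\Phi(a)\mid E]\leq K\big(T\log N-\log\Prb(E)\big).
\]
\end{lemma}
\begin{proof}
Given $H=h$, the joint law of the winners in direction $i$ has density at most $1/\E f_{i,h}$ with respect to the uniform law. Its relative entropy is therefore at most $-\log\E f_{i,h}$. By the chain rule and (P4), this relative entropy equals
\[
\sum_{a\in A}\E\Big[\frac{r_i(a)}{k_i}\log r_i(a)\Bigm|H=h\Big]=\frac1{k_i}\sum_{a\in A}\E[\phi(r_i(a))\mid H=h].
\]
Since $\prod_i\E f_{i,h}=\Prb(H=h)$, summing over $i$ gives $\sum_a\E[\Phi(a)\mid H=h]\leq-K\log\Prb(H=h)$. There are at most $N^T$ values of $h$. By Jensen's inequality, the average of $-\log\Prb(H=h)$ under $\Prb(\cdot\mid E)$ is at most $\log(N^T/\Prb(E))$.
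\end{proof}

The next lemma shows what a given amount of information can achieve at one profile. Put
\[
\Delta_s(a)=\sum_{i=1}^n\Big(\sqrt{r_i^s(a)}-\sqrt{r_i^{s-1}(a)}\Big).
\]
By (P2), at most one term of this sum is non-zero.

\begin{lemma}\label{lem:one}
Fix a profile $a$, suppress it from the notation, and let $I=\E\Phi$. Then
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\sum_{s=1}^m\E\Delta_s^2\leq I$;
\item $\E(\sqrt R-1)^2\leq13I$;
\item $\displaystyle\Prb\big(R\leq\xi\text{ and }\min_ir_i\geq\gamma\big)\leq\frac{1+4I/\sqrt\gamma}{\log(1/\xi)}$ for all $\gamma,\xi\in(0,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Applying $\log z\geq1-1/z$ with $z=\sqrt x$ gives $\phi(x)\geq(\sqrt x-1)^2$. Hence, for $x>0$ and $y\geq0$,
\[
(\sqrt y-\sqrt x)^2\leq x\phi(y/x)=\phi(y)-\phi(x)-(y-x)\log x.
\]
Take $x=r_i^{s-1}$ and $y=r_i^s$. The last term has conditional mean zero, and if $x=0$ then $y=0$. Taking expectations and summing over $i$ and $s$ proves (a).

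Let $S=\sum_i(\sqrt{r_i}-1)=\sum_s\Delta_s$ and $Q=\sum_i(\sqrt{r_i}-1)^2$. Then $\E Q\leq I$, and $\E S=-\E Q/2$ because each $r_i$ has mean one. Write $S=M-C$, where
\[
M=\sum_s\big(\Delta_s-\E[\Delta_s\mid\cF^{s-1}]\big),\qquad C=-\sum_s\E[\Delta_s\mid\cF^{s-1}].
\]
Concavity of the square root gives $C\geq0$. Moreover $\E C=-\E S\leq I/2$, and $\E M^2\leq I$ by (a). Finally, $\log z\geq(z-1)-(z-1)^2/z$ for $z>0$, so
\begin{equation}\label{eq:logR}
\log\sqrt R\geq S-Q/\sqrt\gamma\qquad\text{whenever }\min_ir_i\geq\gamma.
\end{equation}

For (b), we claim that $\sqrt R\geq1+S-5Q-M^2$ always. If $\min_ir_i\geq1/4$, this follows from \eqref{eq:logR} and $\sqrt R\geq1+\log\sqrt R$. Otherwise $Q\geq1/4$, and since $S\leq M$ the right-hand side is at most $-1/4+M-M^2\leq0$. Taking expectations gives $1-\E\sqrt R\leq13I/2$. As $\E R=1$, we have $\E(\sqrt R-1)^2=2(1-\E\sqrt R)$, and (b) follows.

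On the event in (c), inequality \eqref{eq:logR} gives $\log(1/\xi)\leq2(|M|+C+Q/\sqrt\gamma)$. The right-hand side is non-negative and has mean at most $2\sqrt I+I+2I/\sqrt\gamma\leq1+4I/\sqrt\gamma$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $E_a$ be the event that $a$ is one of $a^0,\dots,a^T$. It is determined by $H$, and $\sum_a\Prb(E_a)\leq T+1$. We use (P3), then the inequality $R\leq2+2(\sqrt R-1)^2$ with Lemma~\ref{lem:one}(b), and then Lemma~\ref{lem:budget}:
\begin{align*}
\Prb(\tau\leq T)\leq\frac1N\sum_a\E[R(a)\mbf 1_{E_a}]
&\leq\frac1N\sum_a\big(2\Prb(E_a)+26\,\E\Phi(a)\big)\\
&\leq\frac{2(T+1)+26KT\log N}{N}.
\end{align*}
Since $T\geq1$ and $K\log N\geq2$, this is at most $28KT\log N/N$. By Lemma~\ref{lem:Z}, passing from $\Prb$ to $\Prb^+$ at most doubles the probability.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a): reduction to two estimates}\label{app:reduction}

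From now on all players have $k$ actions, and we write
\[
\Lambda=\log k-\log(k-1).
\]
The quantity $k\Lambda=\sum_{j\geq1}k^{1-j}/j$ decreases from $2\log2$ to $1$ as $k$ increases from $2$.

Suppose that Theorem~\ref{thm:main}(a) fails for some $\eps$. Then there is a sequence of pairs $(n,k)$ with $N\to\infty$, together with dynamics, initial profiles, and integers $T_0\leq(1-\eps)T^*$, along which $\Prb^+(a^{T_0}\text{ is an equilibrium})\to1$. Passing to a subsequence, we may assume that either $n\to\infty$, or $n$ is constant and $k\to\infty$. All limits in Appendices~\ref{app:reduction}--\ref{app:few} are along this sequence.

Let $T=T_0+1$, and alter the dynamic in period $T$ so that player $i$ plays $1$ if $a^{T_0}\in\BR_i$ and $2$ otherwise. The altered dynamic is uncoupled, and we apply Appendix~\ref{app:beliefs} to it with horizon $T$. The event
\[
E=\{a^{T_0}\text{ is not an equilibrium}\}
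\]
is now determined by $H$. It contains $\{Z=0\}$, so eventually $\Prb(E)\geq1/4$ by Lemma~\ref{lem:Z}. Our assumption gives $\Prb(E\cap\{Z\geq1\})\to0$.

Define $\kappa=kT\log N/N$. Since $k\log N/N\to0$, the definition \eqref{eq:Tstar} gives
\begin{equation}\label{eq:kappa}
\kappa\leq(1-\eps)\,\frac n{n-1}\,k\Lambda+o(1).
\end{equation}
In particular, eventually $\kappa\leq3$.

Let $v$ be a uniformly random profile, independent of everything else. Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:info}
\E\Phi(v)\leq\kappa\qquad\text{and}\qquad\E[\Phi(v)\mid E]\leq\kappa+o(1).
\end{equation}
By (P3), the Cauchy--Schwarz inequality, and Lemma~\ref{lem:Z},
\begin{equation}\label{eq:Rsmall}
\E[R(v)\mid E]=\E[Z\mid E]\leq4\sqrt{2\,\Prb(E\cap\{Z\geq1\})}\to0.
\end{equation}
In the next two appendices we deduce the following estimates from \eqref{eq:info} and \eqref{eq:Rsmall}.

\begin{lemma}\label{lem:many}
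We have $\kappa\geq k\Lambda-o(1)$.
\end{lemma}

\begin{lemma}\label{lem:few}
If $n$ is constant and $k\to\infty$, then $\kappa\geq n/(n-1)-o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $n\to\infty$, then \eqref{eq:kappa} reads $\kappa\leq(1-\eps)k\Lambda+o(1)$. This contradicts Lemma~\ref{lem:many}, as $k\Lambda\geq1$. If $n$ is constant and $k\to\infty$, then $k\Lambda\to1$, and \eqref{eq:kappa} contradicts Lemma~\ref{lem:few}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a): many players}\label{app:many}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Fix $\gamma\in(0,1)$ with $\phi(\gamma)>1/2$. Call a profile $a$ \emph{rejected} if $r_i(a)<\gamma$ for some $i$. For each $\xi\in(0,1)$, Markov's inequality and Lemma~\ref{lem:one}(c), averaged over profiles, show that eventually
\[
\Prb(v\text{ is not rejected}\mid E)\leq\frac{\E[R(v)\mid E]}{\xi}+4\cdot\frac{1+12/\sqrt\gamma}{\log(1/\xi)}.
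\]
Here we used $\Prb(E)\geq1/4$ and $\E\Phi(v)\leq3$. The first term tends to zero by \eqref{eq:Rsmall}, and $\xi$ is arbitrary, so
\begin{equation}\label{eq:rejected}
\Prb(v\text{ is rejected}\mid E)\to1.
\end{equation}

We now bound the cost of rejections line by line. Let $\beta=k/(k-1)\leq2$. Then $\Lambda=\log\beta$ and $k\Lambda\leq k(\beta-1)=\beta$, and we have the identity
\[
\phi(x)=\beta\phi(x/\beta)+x\Lambda+1-\beta.
\]
Let $\ell$ be a line in direction $i$ containing exactly $j\geq1$ profiles with $r_i(a)<\gamma$. Summing the identity over $\ell$ and using (P4), we obtain
\[
\sum_{a\in\ell}\phi(r_i(a))\geq j\beta\phi(\gamma)+k\Lambda-\beta\geq j\big(\beta\phi(\gamma)+k\Lambda-\beta\big)\geq j\big(k\Lambda-2(1-\phi(\gamma))\big).
\]
The resulting bound is trivially true for $j=0$ as well, and the last bracket is positive. Summing over all lines in all directions gives
\[
\sum_{a\in A}\Phi(a)\geq\big(k\Lambda-2(1-\phi(\gamma))\big)\cdot|\{a\colon a\text{ is rejected}\}|.
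\]
Divide by $N$ and take expectations given $E$. By \eqref{eq:info} and \eqref{eq:rejected}, $\kappa\geq k\Lambda-2(1-\phi(\gamma))-o(1)$. The lemma follows because $\phi(\gamma)\to1$ as $\gamma\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a): boundedly many players}\label{app:few}

Define the observer's error by $e_i^s(a)=kX_i(a)-r_i^s(a)$. The next lemma is the reason for including $W_i(a)$ in the definition of $r_i^s(a)$.

\begin{lemma}\label{lem:orthogonal}
Fix $i$ and $s$. For each profile $a$, let $g(a)$ be a bounded $\cF^s(a)$-measurable random variable. Then
\[
\E\Big|\frac1N\sum_{a\in A}g(a)e_i^s(a)\Big|\leq\sqrt{\frac kN\,\E\big[g(v)^2r_i^s(v)\big]}.
\]
\end{lemma}
\begin{proof}
Condition on $H^s$ and on the preferences of all players other than $i$. Then reveal the winners in direction $i$ in the fixed order. Just before the winner $w$ of a line $\ell$ is revealed, the values $g(a)$ and $r_i^s(a)$ for $a\in\ell$ are known. By (P1), $w$ equals $a$ with conditional probability $r_i^s(a)/k$. Hence
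\[
\sum_{a\in\ell}g(a)e_i^s(a)=kg(w)-\sum_{a\in\ell}g(a)r_i^s(a)
\]
has conditional mean zero and conditional variance at most $k\sum_{a\in\ell}g(a)^2r_i^s(a)$. These sums form a martingale difference sequence, so
\[
\E\Big(\sum_{a\in A}g(a)e_i^s(a)\Big)^2\leq k\sum_{a\in A}\E[g(a)^2r_i^s(a)]=kN\,\E[g(v)^2r_i^s(v)].
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Fix $B>1$. For $y\geq0$, let $\hat y$ be the point of $[1/B,B]$ nearest to $y$. For $x\in[0,\infty)^n$ define the potential
\[
F(x)=\int_{1/B}^B\prod_{j=1}^n\min\Big(1,\frac{x_j}u\Big)\,du+\sum_{j=1}^n\int_1^{x_j}\log\hat y\,dy.
\]
Its initial value is
\begin{equation}\label{eq:Fstart}
F(1,\dots,1)=1-\frac1B+\frac{1-B^{1-n}}{n-1}\geq\frac n{n-1}-\frac2B.
\end{equation}
The first integral in $F$ is at most $B^{n+1}\prod_jx_j$. Also $\int_1^{x_j}\log\hat y\,dy\leq\int_1^{x_j}\log y\,dy=\phi(x_j)$. Writing $r^s(a)=(r_1^s(a),\dots,r_n^s(a))$, we therefore have
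\begin{equation}\label{eq:Fend}
F(r^m(a))\leq B^{n+1}R(a)+\Phi(a).
\end{equation}

The partial derivative of $F$ in its $i$th coordinate is
\[
c_i(x)=\log B-\int_{\hat x_i}^B\Big(1-\prod_{j\neq i}\min\Big(1,\frac{x_j}u\Big)\Big)\frac{du}u.
\]
This formula shows that $c_i$ is non-decreasing in $x_i$, so $F$ is convex in each coordinate separately. It also shows that $|c_i|\leq\log B$, that $c_i(x)=\log B$ when $x_i\geq B$, and that $c_i$ is a function of the numbers $\min(x_j,B)$, $j\in[n]$, which is $B$-Lipschitz in each of them. Write $c_i^s(a)=c_i(r^s(a))$.

\begin{claim}\label{claim:increment}
For all $a$, $i$, and $s\geq1$, we have $\big(c_i^s(a)-c_i^{s-1}(a)\big)^2r_i^s(a)\leq16B^4\Delta_s(a)^2$.
\end{claim}
\begin{proof}
We suppress $a$. Only one coordinate changes at step $s$, and $|\min(y,B)-\min(z,B)|\leq2\sqrt B\,|\sqrt y-\sqrt z|$. Hence $|c_i^s-c_i^{s-1}|\leq2B^{3/2}|\Delta_s|$, which proves the claim if $r_i^s\leq4B$. Suppose that $r_i^s>4B$. If $r_i^{s-1}\geq B$, then $c_i^s=c_i^{s-1}=\log B$. Otherwise coordinate $i$ is the one that changed, and $\Delta_s\geq\sqrt{r_i^s}/2$. The left-hand side is then at most $(2\log B)^2\cdot4\Delta_s^2\leq16B^4\Delta_s^2$.
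\end{proof}

By (P2) and convexity in each coordinate, for every outcome we have
\begin{equation}\label{eq:convex}
F(r^m(a))\geq F(1,\dots,1)+\Gamma(a),\quad\text{where}\quad\Gamma(a)=\sum_{i=1}^n\sum_{s=1}^mc_i^{s-1}(a)\big(r_i^s(a)-r_i^{s-1}(a)\big).
\end{equation}
Each $\Gamma(a)$ has mean zero, but we need to control its mean given $E$. Let $\bar\Gamma=N^{-1}\sum_a\Gamma(a)$.

\begin{claim}\label{claim:Gamma}
$\E|\bar\Gamma|\to0$.
\end{claim}
\begin{proof}
Since $r_i^s-r_i^{s-1}=e_i^{s-1}-e_i^s$, summation by parts gives
\[
\Gamma(a)=\sum_{i=1}^n\Big(c_i^0(a)e_i^0(a)-c_i^m(a)e_i^m(a)+\sum_{s=1}^m\big(c_i^s(a)-c_i^{s-1}(a)\big)e_i^s(a)\Big).
\]
Average over $a$ and apply Lemma~\ref{lem:orthogonal} to each term. For the first two terms we use $|c_i|\leq\log B$ and $\E r_i^s(v)=1$, and for the others we use Claim~\ref{claim:increment}. This yields
\[
\E|\bar\Gamma|\leq n\sqrt{\frac kN}\Big(2\log B+4B^2\sum_{s=1}^m\sqrt{\E\Delta_s(v)^2}\Big)\leq n\sqrt{\frac kN}\Big(2\log B+4B^2\sqrt{m\kappa}\Big),
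\]
where the last step uses the Cauchy--Schwarz inequality, Lemma~\ref{lem:one}(a), and \eqref{eq:info}. Now $n$ and $B$ are constant, $k/N\to0$, and $\kappa$ is bounded. Also $mk/N=\kappa/\log k\to0$. The claim follows.
\end{proof}

Since $\Prb(E)\geq1/4$, Claim~\ref{claim:Gamma} gives $\E[\Gamma(v)\mid E]=\E[\bar\Gamma\mid E]\to0$. Combine \eqref{eq:Fstart}, \eqref{eq:Fend}, and \eqref{eq:convex} at the profile $v$, and take expectations given $E$. By \eqref{eq:info} and \eqref{eq:Rsmall},
\[
\frac n{n-1}-\frac2B-o(1)\leq B^{n+1}\E[R(v)\mid E]+\E[\Phi(v)\mid E]\leq\kappa+o(1).
\]
As $B$ was arbitrary, the lemma follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}: an optimal dynamic}\label{app:upper}

Given $\eps$, fix $\eta\in(0,1/2)$ with $(1+\eta)^2/(1-\eta)^3\leq1+\eps/2$. Implicit constants in this appendix depend only on $\eps$. Put
\[
p=\frac1k,\qquad\theta=\frac\eta n,\qquad q=1-\theta,\qquad J=\Big\lceil\frac{2\log N}\theta\Big\rceil,\qquad w_j=p+(1-p)q^j.
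\]
Since $n\leq\log_2N$, we have $J=O(\log^2N)$. We first analyse a random elimination process, and then show that the players can carry it out through their actions.

\subsection{The elimination process}

Let $L_0$ contain each profile with probability $\lambda$. For $i\in[n]$ and $0\leq j<J$, let $U_{ij}$ contain each profile with probability $\theta$. All these choices are independent of each other and of $G$. Define
\[
D_{ij}=(L_j\cap U_{ij})\setminus\BR_i,\qquad L_{j+1}=L_j\setminus\bigcup_{i=1}^nD_{ij}.
\]
Thus $L_j$ is the set of candidates at the start of phase $j$, and $D_{ij}$ is the set that player $i$ strikes out in that phase. No equilibrium is ever struck out, and any other profile survives with probability at most $q^J\leq N^{-2}$. Hence
\begin{equation}\label{eq:survivors}
\Prb(L_J\text{ is the set of equilibria in }L_0)\geq1-1/N.
\end{equation}

The cost of announcing $D_{ij}$ will be essentially $\log\rho_{ij}$, where
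\[
\rho_{ij}=\binom{|L_j|}{|D_{ij}|}\bigg/\binom{|L_j\setminus\BR_i|}{|D_{ij}|}.
\]
We allow each player a budget in phase $j$ of
\[
b_j=\Big(\frac{1+\eta}{1-\eta}\Big)^2\lambda N\Lambda\,\theta(1-p)w_j^{n-1}+N^{1/5}\log N.
\]

\begin{lemma}\label{lem:phase}
For all $i$ and $j$, we have $\Prb(\log\rho_{ij}>b_j)\leq3\eta^{-2}N^{-1/10}$.
\end{lemma}
\begin{proof}
Let $x=|L_j\cap\BR_i|$, $d=|D_{ij}|$, and $y=|L_j|-x-d$. Then
\[
\rho_{ij}=\frac{(x+d+y)!\,y!}{(x+y)!\,(d+y)!}=\prod_{h=1}^d\Big(1+\frac x{y+h}\Big).
\]
Each factor in the product is at most $N$, and the middle expression is symmetric in $x$ and $d$. So $\rho_{ij}\leq N^{\min(x,d)}$. If $y>0$, we also have $\log\rho_{ij}\leq d\log(1+x/y)$.

Given $G$, different profiles are treated independently, and $a$ lies in $L_j$ with probability $\lambda\prod_{l=1}^nq^{j(1-X_l(a))}$. Each factor of this product has mean $w_j$. The means of $x$, $d$, and $y$ are therefore
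\[
\bar x=\lambda Npw_j^{n-1},\qquad\bar d=\lambda N\theta(1-p)q^jw_j^{n-1},\qquad\bar y=\lambda N(1-p)q^{j+1}w_j^{n-1}\geq\bar d.
\]
Each of the three counts is the size of a set of the kind in Lemma~\ref{lem:variance}, so its variance is at most its mean.

Suppose that $\min(\bar x,\bar d)\leq N^{1/10}$. By Markov's inequality, $\min(x,d)\leq N^{1/5}$ with failure probability at most $N^{-1/10}$, and in that case $\log\rho_{ij}\leq N^{1/5}\log N\leq b_j$.

Otherwise all three means exceed $N^{1/10}$. By Chebyshev's inequality, all three counts are within a factor $1\pm\eta$ of their means with failure probability at most $3\eta^{-2}N^{-1/10}$. In that case $x/y\leq up/(1-p)$, where $u=\frac{1+\eta}{1-\eta}q^{-j-1}\geq1$. By concavity of the logarithm,
\[
\log\rho_{ij}\leq(1+\eta)\,\bar d\,u\log\Big(1+\frac p{1-p}\Big)=\frac{(1+\eta)^2}{(1-\eta)q}\,\lambda N\Lambda\,\theta(1-p)w_j^{n-1}.
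\]
This is at most $b_j$ because $q\geq1-\eta$.
\end{proof}

\begin{lemma}\label{lem:sum}
We have
\[
\frac1{\log k}\sum_{j=0}^{J-1}b_j\leq\Big(1+\frac\eps2\Big)\Big(1+\frac8{k(n-1)}\Big)\lambda T^*+O(N^{1/5}\log^3N).
\]
\end{lemma}
\begin{proof}
Since $\theta(w_j-p)=w_j-w_{j+1}$, factorising $w_j^{n-1}-p^{n-1}$ gives
\[
\theta w_j^{n-1}=\theta p^{n-1}+\sum_{h=0}^{n-2}p^h(w_j-w_{j+1})w_j^{n-2-h}.
\]
We have $w_{j+1}\geq qw_j$ and $q^n\geq1-\eta$. So for $0\leq h\leq n-2$,
\[
\sum_j(w_j-w_{j+1})w_j^{n-2-h}\leq\frac1{1-\eta}\int_0^1w^{n-2-h}\,dw=\frac1{(1-\eta)(n-1-h)}.
\]
In this range $(h+1)(n-1-h)\geq n-1$, which gives
\[
\frac{n-1}{n-1-h}=1+\frac h{n-1-h}\leq1+\frac{h(h+1)}{n-1}.
\]
Also $(1-p)\sum_{h\geq0}p^h=1$ and $(1-p)\sum_{h\geq0}h(h+1)p^h=2p/(1-p)^2\leq8/k$. Putting these together,
\[
\theta(1-p)\sum_{j=0}^{J-1}w_j^{n-1}\leq\theta Jp^{n-1}+\frac1{(1-\eta)(n-1)}\Big(1+\frac8{k(n-1)}\Big).
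\]
Substitute this into the definition of $b_j$. The second term gives the main term of the lemma, since $T^*=N\Lambda/((n-1)\log k)$. The first term contributes $O(k\Lambda\theta J)=O(\log N)$, and the remaining part of the budgets contributes $O(JN^{1/5}\log N)$.
\end{proof}

\subsection{Carrying out the process}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For the moment, let the players share some random data that is independent of $G$. It consists of $L_0$, the sets $U_{ij}$, and a collection of lists. There is one list for each player $i$, phase $j$, set $L\subseteq A$, and integer $0\leq d\leq|L|$. It contains $\nu_j=\lceil Ne^{b_j}\rceil$ uniformly random $d$-element subsets of $L$. All these choices are independent.

In phase $j$, every player knows the current candidate set $L_j$. Player $i$ computes $d=|(L_j\cap U_{ij})\setminus\BR_i|$ and looks in the list for $(i,j,L_j,d)$ for the first set disjoint from $\BR_i$. The player announces $d$ and the position of that set. If there is no such set, the player announces size $0$ and position $1$, which names the empty set. The set $L_{j+1}$ is obtained by deleting all the named sets from $L_j$. The players make their announcements simultaneously, writing them in base $k$ with their actions. Phase $j$ therefore takes
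\[
\Big\lceil\frac{\log((N+1)\nu_j)}{\log k}\Big\rceil\leq\frac{b_j}{\log k}+O(\log N)
\]
periods.

After the last phase, the players test the profiles in $L_J$ in lexicographic order, and then all the others. A test of $a$ takes one period, in which player $i$ plays $1$ if $a\in\BR_i$ and $2$ otherwise. Once everyone plays $1$ in a test, they play the tested profile for ever. This rule ignores $a^0$ and settles in every game that has an equilibrium, whatever the shared data.

We next bound the probability that the phases go wrong. Suppose first that the lists were infinite. Given the game and the earlier phases, player $i$'s value of $d$ is binomial with parameters $|L_j\setminus\BR_i|$ and $\theta$. The named set is a uniformly random $d$-element subset of $L_j\setminus\BR_i$, and the players' choices are independent. So the game, the set $L_0$, and the named sets have the same joint law as $G$, $L_0$, and the sets $D_{ij}$ of the elimination process. Given also $d$, the position of the named set is geometric with mean $\rho_{ij}$. By Lemma~\ref{lem:phase} and Markov's inequality, the position exceeds $\nu_j$ with probability at most $3\eta^{-2}N^{-1/10}+1/N$. If this happens for no $i$ and $j$, the finite lists produce the same play as the infinite ones.

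Together with \eqref{eq:survivors}, this shows that $L_J$ is the set of equilibria in $L_0$ with failure probability at most
\[
nJ\big(3\eta^{-2}N^{-1/10}+N^{-1}\big)+N^{-1}\leq\tfrac12N^{-1/20}
\]
for large $N$. Under $\Prb^+$ the failure probability at most doubles, by Lemma~\ref{lem:Z}, and $L_0$ contains an equilibrium with probability at least $\lambda$. So with $\Prb^+$-probability at least $\lambda-N^{-1/20}$, the first test succeeds. By Lemma~\ref{lem:sum}, play has then settled by period
\[
\Big(1+\frac\eps2\Big)\Big(1+\frac8{k(n-1)}\Big)\lambda T^*+O(N^{1/5}\log^3N).
\]
Here $k(n-1)\geq\frac12\log N$. Also $T^*\geq N/(k\log N)\geq\sqrt N/\log N$, so $\lambda T^*\geq N^{9/20}/\log N$. The displayed time is therefore at most $(1+\eps)\lambda T^*$ once $N$ is large in terms of $\eps$.

Finally, by averaging, there is a fixed value of the shared data for which the first test succeeds in at least a fraction $\lambda-N^{-1/20}$ of the games in $\cG^+(n,k)$. Building this value into the players' rules gives the required deterministic uncoupled dynamic.
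\end{proof}

\end{document}
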